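\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,amsthm,cite,microtype}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\bO}{\mathcal O}
\newcommand{\Mx}{M_{\rm max}}
\newcommand{\Ma}{M_{\rm avg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sw}{sw}
\DeclareMathOperator{\rad}{rad}
\allowdisplaybreaks[2]

\title{Channel Switching Can Cost $n^{1/3}S^{2/3}$ Nats\\ under Maximal Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a channel may switch $S$ times in $n$ uses, the state-path mixture for soft Guessing Random Additive Noise Decoding (GRAND) has log-posterior mismatch $\bO(S\ln(n/S))$. Its known coding guarantee assumes average message error and an input that achieves every constituent capacity. We consider finitely many discrete memoryless channels with compound capacity $C>0$, a full-support optimal input, and small $S/n$. If either assumption is kept, the loss in log code size is $\bO(\sqrt n+S\ln(n/S))$. If both are removed, it can be polynomially larger. For families satisfying a regularity condition and $n^{1/4}\ll S\ll n$, the best maximal-error code carries $nC-(\kappa+o(1))n^{1/3}S^{2/3}$ nats. The converse covers all codes and decoders, even decoders told the state path. Codes with a confined running sum attain it under soft GRAND. The constant $\kappa$ is given by a Gaussian variational problem. It is positive for every pair of binary-input channels whose compound capacity is below both individual capacities, and it has a closed form for a two-band jamming channel.
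\end{abstract}

\section{Introduction}

A channel that switches among memoryless laws $W_1,\ldots,W_K$ at most $S$ times in $n$ uses can follow $e^{\bO(S\ln(n/S))}$ state paths. Soft Guessing Random Additive Noise Decoding (GRAND) \cite{duffy,solomon} can absorb this uncertainty by ordering its queries with a mixture over the paths. Razeghi \cite[Thm.~2]{razeghi} bounds the log-posterior mismatch of this mixture by the logarithm of the number of paths, and deduces that the capacity remains $\min_kC(W_k)$ when $S\log n=o(n)$. That theorem has two hypotheses: the error is averaged over messages, and uniform input achieves the capacity of every $W_k$. One might expect a penalty of the order of the log path count to persist without them. We show that it persists without either one, but not in general without both.

For a fixed unknown state, the capacity is the compound capacity $C=\max_P\min_kI(P,W_k)$ \cite{bbt}. Polyanskiy \cite{polyanskiy} derives the compound dispersion under regularity assumptions and shows that it depends on the gradients of the constituent mutual informations. Soft GRAND for a fixed unknown channel is treated in \cite{razeghi2}. At the other extreme, the maximal-error capacity of the unrestricted arbitrarily varying channel contains the zero-error capacity as a special case \cite{ahlswede}, and is known for particular classes \cite{ck}. Finite-block bounds under average error and cost constraints appear in \cite{kosut}.

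Temporal restrictions on the state have also been considered. Arendt, N\"otzel, and Boche \cite{arendt} give upper and lower bounds on the maximal-error capacity when the state changes only at prescribed boundaries. Dey et al.\ \cite{dey} study sliding-window constraints for stochastic encoders and a jammer that does not see the codeword. We know of no earlier result that determines the maximal-error cost of a budget of freely placed switches.

The mechanism is as follows. If the optimal input does not achieve the capacity of $W_k$, different letters carry different amounts of information in state $k$. The information accumulated by a codeword then fluctuates like a random walk. Under maximal error, the path may be matched to the codeword, and can switch at the extremes of this walk. Confining the walk to a region of radius $c$ limits the damage to about $c$ nats per switch, but costs about $\Gamma n/c^2$ nats for a constant $\Gamma$. The balance is
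\begin{equation}
\inf_{c>0}\Big\{cS+\frac{\Gamma n}{c^2}\Big\}=\kappa\,n^{1/3}S^{2/3},
\quad \kappa=3\Big(\frac\Gamma4\Big)^{1/3}.
\label{eq:balance}
\end{equation}
The inverse-square cost of confinement is classical for noiseless DC-constrained codes \cite{chien} and for random walks \cite{mogulskii}, and a balance of the same form governs the Wiener sausage \cite{dv}. The work here is to prove that no code does better than \eqref{eq:balance}, and to identify $\Gamma$ when the receiver sees the walk through noise.

We obtain two main results, for finite alphabets, $C>0$, a full-support optimal input, and small $S/n$. First, Theorem~\ref{thm:log} bounds the loss from $nC$ by $\bO(\sqrt n+S\ln(n/S))$ when either hypothesis of \cite{razeghi} is kept, and by $\bO(\sqrt n+n^{1/3}S^{2/3})$ in all cases. Second, for the regular families defined in Section~\ref{sec:gauss}, Theorem~\ref{thm:main} shows that the largest maximal-error code satisfies
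\begin{equation}
\ln\Mx=nC-(\kappa+o(1))\,n^{1/3}S^{2/3}+\bO(\sqrt n)
\label{eq:intro}
\end{equation}
as $S/n\to0$. When $\kappa>0$, the loss is of order at most $\sqrt n$ exactly when $S=\bO(n^{1/4})$, and a small switching rate $\rho$ lowers the capacity by $(\kappa+o(1))\rho^{2/3}$. The converse holds even if the receiver is told the path, so no improvement in query ordering can remove this loss. For a regular family with uniform optimal input, and $1\ll S\ll n$, the random-subset codes used in \cite{razeghi} lose at least a multiple of $\sqrt{nS}$, even after half of the words are expurgated (Theorem~\ref{thm:subset}).

\section{Switching Model and Finite-Block Bounds}

The input alphabet is an Abelian group $(\A,\oplus)$ of order $a$. The observation alphabet is finite, and logarithms are natural. For $s\in\{1,\ldots,K\}^n$, let $\sw(s)$ count the indices with $s_i\ne s_{i+1}$, and put
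\[
\cS=\{s:\sw(s)\le S\},\qquad W_s(r|x)=\prod_{i=1}^nW_{s_i}(r_i|x_i).
\]
For $1\le S\le n/2$ we have $\ln|\cS|=\bO(S\ln(n/S))$. We write
\begin{equation}
L=(n/S)^{1/3},\qquad \Delta=n^{1/3}S^{2/3}=SL=n/L^2 .
\label{eq:scales}
\end{equation}

A code is a list of $M$ words with a deterministic decoder. Fix $\varepsilon\in(0,1)$. Let $\Mx$ be the largest $M$ for which the error probability can be at most $\varepsilon$ for every message and every $s\in\cS$. Let $\Ma$ be the largest $M$ for which the message-averaged error can be at most $\varepsilon$ for every $s\in\cS$.

Throughout, the compound capacity $C$ is positive and is attained by a fixed input $P$ of full support. Define
\[
q_k=PW_k,\qquad d_k(x)=D(W_k(\cdot|x)\|q_k),\qquad I_k=\E_Pd_k,
\]
and $q_s=\prod_iq_{s_i}$. The \emph{active} states form the set $\cK=\{k:I_k=C\}$. Choose $\xi:\A\to\mathbb R^{a-1}$ with mean zero and identity covariance under $P$. Its coordinates are an orthonormal basis of the centered functions on $\A$, so there are vectors $v_k$ with
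\begin{equation}
d_k(x)=I_k+\ip{v_k}{\xi(x)} .
\label{eq:dk}
\end{equation}
The vector $v_k$ is the gradient of $I(\cdot,W_k)$ at $P$. It vanishes exactly when $P$ achieves the capacity of $W_k$.

For a nonnegative function $Q$ on observation sequences, the \emph{information density} of $(x,s,Q)$ is the random variable $\ln[W_s(R|x)/Q(R)]$ with $R\sim W_s(\cdot|x)$. For $Q=q_s$, its mean is $\sum_id_{s_i}(x_i)$ and its variance is $\bO(n)$.

Let $\mu$ be a distribution on $\A^n$, let $Q_s\ge\mu W_s$ for each $s\in\cS$, and define, with $0/0=0$,
\begin{equation}
\Lambda(x,r)=\sum_{s\in\cS}\frac{W_s(r|x)}{Q_s(r)} .
\label{eq:score}
\end{equation}
Given a reference decision $h_n(r)$, our decoder queries corrections $e$ in nonincreasing order of $\Lambda(h_n(r)\oplus e,r)$. It accepts the first codeword and abandons when the score falls below a threshold $e^\theta$. This order is codebook-independent. It is the order of the path-posterior mixture of \cite{razeghi}, with the equal weights replaced by weights that depend on $r$.

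The next two lemmas adapt the standard threshold-decoding and change-of-measure bounds \cite{ppv}.

\begin{lemma}[Achievability with Abandonment]
\label{lem:ach}
Let $\alpha_s(x)$ be the probability that the information density of $(x,s,Q_s)$ is below $\theta$.

(a) If $\alpha_s(x)\le\varepsilon/2$ for all $s\in\cS$ and all $x$ in a set $\cD$, then $\Mx\ge\lfloor\varepsilon\mu(\cD)e^\theta/(8|\cS|^2)\rfloor$.

(b) If $\E_\mu\alpha_s\le\varepsilon/4$ for all $s\in\cS$, and $M=\lfloor\varepsilon e^\theta/(8|\cS|^2)\rfloor$ satisfies $|\cS|e^{-M\varepsilon^2/8}\le1/2$, then $\Ma\ge M$.

Both bounds are attained by the decoder above.
\end{lemma}

\begin{proof}
Given codewords $x^{(1)},x^{(2)},\ldots$, let $\beta_j$ be the sum over $s\in\cS$ of the probability, under $W_s(\cdot|x^{(j)})$, that another codeword has score at least $e^\theta$. The error for message $j$ on path $s$ is at most $\alpha_s(x^{(j)})+\beta_j$.

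For (a), let $M$ be the stated bound and draw $2M$ words independently from $\mu(\cdot|\cD)$. For each $r$, such a word has expected score at most $|\cS|/\mu(\cD)$. Markov's inequality gives $\E\beta_j\le2M|\cS|^2e^{-\theta}/\mu(\cD)\le\varepsilon/4$. Some draw therefore has $M$ words with $\beta_j\le\varepsilon/2$, and we keep those.

For (b), draw $M$ words from $\mu$. The average of the $\beta_j$ exceeds $\varepsilon/2$ with probability at most $1/4$. By Hoeffding's inequality, the average of the $\alpha_s(x^{(j)})$ exceeds $\varepsilon/2$ with probability at most $e^{-M\varepsilon^2/8}$ for each $s$. Some draw avoids all these events.
\end{proof}

All our choices satisfy $Q_s\ge q_s$. If $P$ is uniform, it follows that $\sum_x\Lambda(x,r)\le a^n|\cS|$, so the decoder makes at most $a^n|\cS|e^{-\theta}\le a^n/M$ queries.

\begin{lemma}[Converse with Word-Dependent Paths]
\label{lem:conv}
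Consider $M$ words with maximal error at most $\varepsilon$, under a decoder that may be told the path. Suppose each word $x$ is assigned one of $N_0$ pairs $(s,Q)$, where $s\in\cS$ and $Q$ has total mass at most one, and that the information density of $(x,s,Q)$ has mean at most $\theta$ and variance at most $V$. Then
\[
\ln M\le\theta+\sqrt{\frac{2V}{1-\varepsilon}}+\ln\frac{2N_0}{1-\varepsilon}.
\]
\end{lemma}

\begin{proof}
At least $M/N_0$ words share a pair $(s,Q)$. Let $\theta'=\theta+\sqrt{2V/(1-\varepsilon)}$. By Chebyshev's inequality, with probability at least $(1-\varepsilon)/2$ such a word is decoded correctly on path $s$ and has information density at most $\theta'$. Its decoding set thus has $Q$-mass at least $e^{-\theta'}(1-\varepsilon)/2$. These sets are disjoint.
\end{proof}

\begin{theorem}[Upper Bounds on the Switching Penalty]
\label{thm:log}
There are $\rho_0>0$ and $A_0<\infty$, depending only on the channels and $P$, and $A<\infty$, depending also on $\varepsilon$, such that the following hold for $1\le S\le\rho_0n$.

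(a) $\ln\Ma\ge nC-A_0S\ln(n/S)-A\sqrt n$.

(b) If $v_k=0$ for all $k\in\cK$, the same bound holds for $\Mx$.

(c) In all cases, $\ln\Mx\ge nC-A_0\Delta-A\sqrt n$.
\end{theorem}

\begin{proof}
Take $\mu=P^n$ and $Q_s=q_s$. Bounded $n$ is absorbed by $A$. For (a), Chebyshev's inequality allows $\theta=nC-\bO(\sqrt n)$ in Lemma~\ref{lem:ach}(b). Its last condition holds for small $\rho_0$ and large $n$, because $M$ is then exponential in $n$.

For (b), each $d_k-C$ is identically zero or has positive mean. Hence some $t>0$ satisfies $\E_Pe^{-t(d_k-C)}\le1$ for all $k$. Let $\cD$ consist of the words with
\[
\sum_id_{s_i}(x_i)\ge nC-t^{-1}\ln(2|\cS|)\quad\text{for all }s\in\cS .
\]
Markov's inequality and a union bound give $\mu(\cD)\ge1/2$. Apply Chebyshev's inequality and Lemma~\ref{lem:ach}(a).

For (c), let $\cD$ consist of the words whose partial sums $\sum_{j\le i}\xi(x_j)$ all have norm at most $L$. For large $L$, Donsker's theorem gives a fixed lower bound on the probability that the walk, started in the ball of radius $L/2$, stays in the ball of radius $L$ for $\lceil L^2\rceil$ steps and ends in the smaller ball. Thus $\mu(\cD)\ge e^{-\bO(\Delta)}$. Summing \eqref{eq:dk} over the at most $S+1$ constant runs of $s$ gives $\sum_id_{s_i}(x_i)\ge nC-\bO(SL)$ on $\cD$. Lemma~\ref{lem:ach}(a) again applies.
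\end{proof}

Part (a) removes the input hypothesis of \cite{razeghi}, and part (b) removes the averaging over messages. The rest of the paper determines when the larger penalty in (c) is necessary.

\section{Gaussian Confinement Constant}
\label{sec:gauss}

Let $\cV$ be the span of $\{v_k:k\in\cK\}$. The family is \emph{regular} if $|\cK|\ge2$ and the following conditions hold.

\smallskip
\noindent(R1) $\dim\cV=|\cK|-1$, and $\sum_{k\in\cK}\lambda_kv_k=0$ for some positive weights $\lambda_k$ summing to one.

\noindent(R2) An input distribution is determined by its output distributions under the active channels.
\smallskip

Condition (R1) says that the Lagrange multipliers of the max--min problem are unique and positive. Section~\ref{sec:examples} gives examples. We assume regularity from now on. Sums weighted by $\lambda_k$ run over $\cK$, and $\lambda_*=\min_k\lambda_k$. By (R1),
\begin{equation}
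\begin{gathered}
u\mapsto(\ip{v_k}{u})_{k\in\cK}\ \text{ maps $\cV$ bijectively onto}\\
\textstyle\{z\in\mathbb R^{\cK}:\sum_k\lambda_kz_k=0\}.
\end{gathered}
\label{eq:onto}
\end{equation}

Define the seminorm $\|u\|_*=\max_{j,k\in\cK}\ip{v_j-v_k}{u}$. It is a norm on $\cV$ and vanishes on $\cV^\perp$. Since $0$ is in the convex hull of the active gradients, $|\ip{v_k}{u}|\le\|u\|_*$ for $k\in\cK$. The \emph{radius} of $g=(g_1,\ldots,g_m)\in(\mathbb R^{a-1})^m$ is
\[
\rad g=\min_{u\in\cV}\ \max_{0\le j\le m}\|u+g_1+\cdots+g_j\|_* .
\]
This is a seminorm in $g$. For a word $x$, we write $\rad x$ for the radius of the sequence $(\xi(x_i))_i$.

For each active $k$, choose $\zeta_k$ for $q_k$ on its support as $\xi$ was chosen for $P$. Put $B_k=\E[\zeta_k(R)\xi(X)^{\mathsf T}]$, where $(X,R)$ has law $P(x)W_k(r|x)$. This is the usual local linearization of the channel \cite{borade}. It satisfies
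\[
\E[\zeta_k(R)|X]=B_k\xi(X),\qquad \E[\xi(X)|R]=B_k^{\mathsf T}\zeta_k(R),
\]
and (R2) says that $\bigcap_{k\in\cK}\ker B_k=\{0\}$. Let $\cW_k$ be the Gaussian channel
\[
g\mapsto\big(B_kg_j+(I-B_kB_k^{\mathsf T})^{1/2}Z_j\big)_{j\le m},
\]
with independent standard Gaussian vectors $Z_j$. Write $\cN$ for the standard Gaussian law in any dimension, so that $\cN\cW_k=\cN$. For a law $\nu$ of $g$, define $J(\nu)=\sum_k\lambda_kD(\nu\cW_k\|\cN)$ and
\begin{align}
\gamma(m,\sigma)&=\inf\{J(\nu):\rad g\le\sigma\ \ \nu\text{-a.s.}\},\notag\\
\Gamma&=\sup_{m\ge1,\ \sigma>0}\frac{\sigma^2\gamma(m,\sigma)}{m}.
\label{eq:Gamma}
\end{align}
Thus $\Gamma$ measures how far confinement of the input must push the outputs away from white noise.

Let $\Gamma_{\rm D}$ be the principal Dirichlet eigenvalue of $-\frac12\nabla^2$ on $\Omega=\{u\in\cV:\|u\|_*<1\}$. We use the classical fact that standard Brownian motion in $\cV$, started at a point of $\sigma\Omega$, stays there until time $T$ with probability $\exp(-\Gamma_{\rm D}T/\sigma^2+o(T))$ as $T\to\infty$ \cite{port}.

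\begin{lemma}[Bounds on the Constant]
\label{lem:Gamma}
(a) We have $\gamma(jm,\sigma)\ge j\gamma(m,\sigma)$ for integers $j\ge1$, and $\Gamma\le\Gamma_{\rm D}$.

(b) If the range of $B_k^{\mathsf T}$ contains a nonzero vector of $\cV$ for some $k\in\cK$, then $\Gamma>0$. This holds if some active channel has linearly independent rows.

(c) If all $d_j(X)$, $j\in\cK$, are functions of the observation under every active channel, then $\Gamma=\Gamma_{\rm D}$.
\end{lemma}

\begin{proof}
(a) Consecutive subsequences of $g$ have radius at most $\rad g$, and divergence from a product measure is superadditive. This gives the first claim. Taking for $\nu$ the law $\cN$ conditioned on $\rad g\le\sigma$, data processing gives
\[
\gamma(jm,\sigma)\le-\ln\cN\{\rad g\le\sigma\}\le\Gamma_{\rm D}jm/\sigma^2+o(j).
\]
Divide by $j$ and let $j\to\infty$.

(b) Let $v=B_k^{\mathsf T}z\in\cV\setminus\{0\}$ with $\|z\|=1$, and take $m=1$. The output coordinate along $z$ is $\ip vg$ plus independent noise of variance $1-\|v\|^2$. If $\rad g\le\sigma$, then $|\ip vg|=\bO(\sigma)$. For small $\sigma$, this coordinate therefore has second moment at most $y=1-\|v\|^2/2$. Its divergence from $\cN$ is at least $(y-1-\ln y)/2>0$. If the rows of $W_k$ are independent, then $B_k^{\mathsf T}$ is surjective.

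(c) For $v\in\cV$ and $k\in\cK$, we have $\ip v{\xi(X)}=\ip z{\zeta_k(R)}$ for some $z$. Then $v=B_k^{\mathsf T}z$ and $\|v\|=\|z\|$, so $\cW_k$ adds no noise along $z$. Its output thus determines the $\cV$-components of $g$, and data processing gives $\gamma(m,\sigma)\ge-\ln\cN\{\rad g\le\sigma\}$. Take $m=2^j$ and $\sigma^2=m/T$. As $j\to\infty$, this probability decreases to the probability $p_T$ that a Brownian path on $[0,T]$ lies in a translate of $\overline\Omega$. Hence $\Gamma T\ge-\ln p_T$. Covering the possible starting points in $\overline\Omega$ by a finite $\eta$-net gives $-\ln p_T\ge\Gamma_{\rm D}T/(1+2\eta)^2-o(T)$. Let $T\to\infty$ and then $\eta\to0$.
\end{proof}

We now transfer \eqref{eq:Gamma} to the discrete channels. Split $x\in\A^{m\ell}$ into $m$ sub-blocks of length $\ell$. Let $G(x)$ list the $m$ sub-block sums of $\xi(x_i)/\sqrt\ell$, and define $H_k(r)$ in the same way from $\zeta_k$. Write $\E_k[\,\cdot\,|x]$ for expectation under $W_k^{m\ell}(\cdot|x)$. The conditional mean of $H_k$ is $B_k$ applied to each entry of $G(x)$, and its conditional variance is bounded uniformly in $x$ and $\ell$.

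If $G(x)\to g$ as $\ell\to\infty$, then every sub-block type tends to $P$. The conditional covariance of each entry of $H_k$ then tends to $I-B_kB_k^{\mathsf T}$, and Lindeberg's theorem applies. By a subsequence argument, for bounded continuous $\psi$,
\begin{equation}
\E_k[\psi(H_k)|x]-\int\psi\,d\cW_k(\cdot|G(x))\to0
\label{eq:clt}
\end{equation}
uniformly over words with $G(x)$ in a bounded set. The same statement holds for the backward channel from $R$ to $X$, with $B_k^{\mathsf T}$ in place of $B_k$.

\begin{lemma}[Output Tests for Confined Words]
\label{lem:test}
Let $0<\Gamma'<\Gamma$. There are $m$, $\sigma$, and bounded continuous functions $\psi_k$, $k\in\cK$, such that for all large $\ell$, $e^{\psi_k(H_k)}$ has mean at most one under $q_k^{m\ell}$, and
\[
\sum_k\lambda_k\E_k[\psi_k(H_k)|x]\ge\frac{\Gamma'm}{\sigma^2}
\quad\text{if }\rad G(x)\le\sigma .
\]
\end{lemma}

\begin{proof}
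By Lemma~\ref{lem:Gamma}(a), choose $m,\sigma$ with $\gamma\coloneqq\gamma(m,\sigma)\ge\Gamma'm/\sigma^2+3$. Let $\chi_k\ge0$ be bounded and continuous, with $\cN$-mean at most one, and equal to $e^{2\gamma/\lambda_*}$ outside some ball. By (R2) and Chebyshev's inequality, there is $b_0$ such that, whenever $\|G(x)\|>b_0$, some $H_k$ lies outside that ball with conditional probability at least $1/2$.

The laws on $\Theta=\{g:\rad g\le\sigma,\ \|g\|\le b_0\}$ form a weakly compact convex set, on which $J\ge\gamma$. By the Donsker--Varadhan formula \cite{dupuis}, $J(\nu)$ is the supremum, over bounded continuous $\psi'_k$, of
\[
\sum_k\lambda_k\Big[\int\psi_k'\,d(\nu\cW_k)-\ln\int e^{\psi'_k}d\cN\Big].
\]
This expression is continuous and affine in $\nu$, and continuous and concave in $(\psi_k')$. The minimax theorem \cite{sion} therefore gives functions with $\int e^{\psi'_k}d\cN=1$ and
\[
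\sum_k\lambda_k\int\psi'_k\,d\cW_k(\cdot|g)\ge\gamma-1\quad\text{for all }g\in\Theta .
\]

Set $\psi_k=\ln[(e^{\psi'_k}+\chi_k+1)/4]$. The $\cN$-mean of $e^{\psi_k}$ is at most $3/4$, so the central limit theorem gives the first claim. If $G(x)\in\Theta$, then \eqref{eq:clt} bounds the required sum below by $\gamma-1-\ln4-o(1)$. If $\|G(x)\|>b_0$, then every $\psi_k$ is at least $-\ln4$, and one has conditional mean at least $\gamma/\lambda_*-\ln4$. In both cases the sum is at least $\gamma-3$ for large $\ell$.
\end{proof}

\begin{lemma}[Shaping Distribution]
\label{lem:shape}
Fix $m$, $\sigma$, and $\eta\in(0,1)$. There is $\Phi<\infty$ such that, for all large $\ell$, some law $\nu_\ell$ on $\A^{m\ell}$ has the following properties. The ratio $\nu_\ell/P^{m\ell}$ is a function of $G(x)$, is at most $e^\Phi-1$, and vanishes unless $\rad G(x)\le(1+\eta)\sigma$ and $\|G(x)\|\le\Phi$. Moreover, with
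\[
f_k=\frac{\nu_\ell W_k^{m\ell}}{q_k^{m\ell}},\qquad \varphi_k(x)=\E_k[\ln(1+f_k(R))|x],
\]
the function $\varphi=\sum_k\lambda_k\varphi_k$ satisfies $\E_{\nu_\ell}\varphi\le(1+\eta)\gamma(m,\sigma)+5$.
\end{lemma}

\begin{proof}
Take a random vector $g$ with $\rad g\le\sigma$ and $J\le\gamma(m,\sigma)+1$. Let $\nu$ be the law of $\sqrt{1-\tau}\,g+\sqrt\tau\,Z$, where $Z\sim\cN$ is independent of $g$. The outputs of $\cW_k$ undergo the same smoothing, which preserves $\cN$. Hence $J(\nu)\le\gamma(m,\sigma)+1$ for every $\tau\in(0,1)$.

Now condition $g$ on a large ball, and give $Z$ a continuous, compactly supported density, in such a way that the joint law of $(g,Z)$ grows by a factor of at most $1+\eta$. This choice does not depend on $\tau$. For small $\tau$, the resulting law $\nu'\le(1+\eta)\nu$ is supported on $\{\rad\le(1+\eta)\sigma\}$ and has a continuous, compactly supported density $F$ with respect to $\cN$. In a mixture of two laws, the average divergence of the components exceeds the divergence of the mixture by at most $\ln2$. Therefore
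\[
J(\nu')\le(1+\eta)\big(\gamma(m,\sigma)+1+\ln2\big).
\]

Let $\nu_\ell(x)$ be proportional to $P^{m\ell}(x)F(G(x))$. The normalizing constant tends to one. Up to this constant, $f_k(r)$ is the conditional mean of $F(G(X))$ given $R=r$ under the input $P^{m\ell}$. The backward form of \eqref{eq:clt} gives $f_k-F_k(H_k)\to0$ in $q_k^{m\ell}$-probability, where $F_k$ is the bounded continuous density of $\nu'\cW_k$ with respect to $\cN$. As $f_k$ is uniformly bounded,
\[
\E_{q_k^{m\ell}}[f_k\ln f_k]\to D(\nu'\cW_k\|\cN).
\]
Finally, $\E_{\nu_\ell}\varphi_k=\E_{q_k^{m\ell}}[f_k\ln(1+f_k)]$, and $f\ln(1+f)\le f\ln f+1$. The claim follows because $2(1+\ln2)+1<5$.
\end{proof}

\section{Within-Block Switching under Maximal Error}

The converse must find a harmful path for an arbitrary word. We do this by charging a price for each switch. Given real rewards $y_k(i)$, $k\in\cK$, define for $s\in\cK^n$ and $c\ge0$
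\[
Y(s)=\sum_{i=1}^ny_{s_i}(i),\qquad \Psi(c)=\max_{s\in\cK^n}\{Y(s)-c\sw(s)\}.
\]
Part (b) of the next lemma uses the work function of metrical task systems \cite{bls}.

\begin{lemma}[Path Selection]
\label{lem:path}
(a) There are $c\ge0$ and $s\in\cK^n$ with $\sw(s)\le S$ and $Y(s)\ge\Psi(c)+c(S-3)$.

(b) Suppose $y_k(i)=-\ip{v_k}{\xi(x_i)}$, and let $x_{[1]},x_{[2]},\ldots$ be the restrictions of $x$ to disjoint intervals. For all $c\ge0$,
\[
\lambda_*\sum_b\big[\rad x_{[b]}-c\big]^+\le\Psi(c).
\]
\end{lemma}

\begin{proof}
(a) Let $c$ be the least price at which some maximizer $s'$ has at most $S$ switches. If $c=0$, take $s=s'$. Otherwise there is also a maximizer $s''$ at price $c$ with more than $S$ switches. Let $s^{(j)}$ follow $s''$ through time $j$ and $s'$ afterward. This splice and the complementary splice together have the same reward as $s'$ and $s''$, and at most two more switches. Neither splice has value above $\Psi(c)$, so
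\[
Y(s^{(j)})-c\sw(s^{(j)})\ge\Psi(c)-2c .
\]
Consecutive splices differ in at most one position, so their switch counts differ by at most two. Some splice therefore has $S-1$ or $S$ switches.

(b) Put $\omega_k(0)=0$ and
\[
\omega_k(i)=\max_{s_1,\ldots,s_i}\Big\{\sum_{j\le i}y_{s_j}(j)-c\sw(s_1,\ldots,s_i,k)\Big\}.
\]
Then $|\omega_j(i)-\omega_k(i)|\le c$, $\omega_k(n)\le\Psi(c)$, and $\omega_k(i)\ge\omega_k(i-1)+y_k(i)$. Thus $\pi_k(i)=\omega_k(i)-\sum_{j\le i}y_k(j)$ is nondecreasing and starts at zero. Since $\sum_k\lambda_ky_k(j)=0$, we have $\sum_k\lambda_k\pi_k(n)\le\Psi(c)$.

Consider an interval $(i_0,i_1]$. By \eqref{eq:onto}, choose $u\in\cV$ so that $\ip{v_k}u+\omega_k(i_0)$ has a common value $z$ for all $k\in\cK$. For $i_0\le i\le i_1$,
\[
\Big\langle v_k,u+\sum_{j=i_0+1}^i\xi(x_j)\Big\rangle=z-\omega_k(i)+\pi_k(i)-\pi_k(i_0).
\]
The radius of this subword is hence at most $c+\max_k[\pi_k(i_1)-\pi_k(i_0)]$. Sum over the intervals.
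\end{proof}

\begin{theorem}[Sharp Maximal-Error Penalty]
\label{thm:main}
Let the family be regular, and let $\kappa=3(\Gamma/4)^{1/3}$. For every $\delta>0$ there is $\rho_0>0$ such that, for each $\varepsilon\in(0,1)$ and some $A<\infty$,
\begin{equation}
\big|\ln\Mx-nC+\kappa\Delta\big|\le\delta\Delta+A\sqrt n
\label{eq:main}
\end{equation}
whenever $1\le S\le\rho_0n$. The upper bound on $\Mx$ also holds for decoders told the state path. The lower bound is attained by soft GRAND with abandonment and a score of the form \eqref{eq:score}.
\end{theorem}

\begin{proof}
By (R1), every word has an active $k$ with $\sum_id_k(x_i)\le nC$. Lemma~\ref{lem:conv} with constant paths gives $\ln\Mx\le nC+\bO(\sqrt n)$. This is the upper bound when $\Gamma=0$. Together with Theorem~\ref{thm:log}(c), it also proves \eqref{eq:main} for $S<n^{1/4}$, where $\Delta\le\sqrt n$.

We may therefore assume $S\ge n^{1/4}$, so that $L\le S$ and $L^2\le\sqrt n$. Below, $o(\cdot)$ refers to $L\to\infty$, uniformly in $n$ and in the word, and does not depend on $\varepsilon$. In particular, $S$, $L$, and $\ln|\cS|$ are $o(\Delta)$.

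\emph{Converse.}
Fix $0<\Gamma'<\Gamma$, put $\kappa'=3(\Gamma'/4)^{1/3}$, and take $m,\sigma,\psi_k$ from Lemma~\ref{lem:test}. Fix $\eta>0$ and a finite grid $\{\eta,2\eta,\ldots,t_{\max}\}$ with $t_{\max}\ge\kappa$. We assign to each word $x$ a pair $(s,Q)$ whose information density has variance $\bO(n)$ and mean at most
\begin{equation}
nC-(\kappa'-2\eta-o(1))\Delta .
\label{eq:goal}
\end{equation}
Let $\Psi_0$ be the value function for the rewards $y_k(i)=-\ip{v_k}{\xi(x_i)}$. It is nonincreasing, and it is nonnegative by (R1).

Suppose first that $\Psi_0(t_{\max}L)>\Delta\sqrt L$. Lemma~\ref{lem:path}(a) gives $s\in\cS\cap\cK^n$ with
\[
Y(s)\ge\min\{\Delta\sqrt L,\ t_{\max}L(S-3)\}\ge(\kappa-o(1))\Delta .
\]
For $Q=q_s$ the mean is $nC-Y(s)$, so \eqref{eq:goal} holds.

Otherwise, let $t$ be the least grid point with $\Psi_0(tL)\le\Delta\sqrt L$. Put $\ell=\lceil(t+\eta)^2L^2/\sigma^2\rceil$, and cut $x$ into frames $x_{[b]}$ of length $m\ell$, followed by a shorter remainder. The number of frames is
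\[
(1+o(1))\frac{\sigma^2\Delta}{m(t+\eta)^2}.
\]
By Lemma~\ref{lem:path}(b), at most $\Delta/(\lambda_*\eta\sqrt L)=o(\Delta)$ frames have radius above $(t+\eta)L$. All other frames satisfy $\rad G(x_{[b]})\le\sigma$. Writing $\bar\psi_{k,b}=\E_k[\psi_k(H_k)|x_{[b]}]$, Lemma~\ref{lem:test} and the boundedness of $\psi_k$ give
\begin{equation}
\sum_b\sum_k\lambda_k\bar\psi_{k,b}\ge\Big(\frac{\Gamma'}{(t+\eta)^2}-o(1)\Big)\Delta .
\label{eq:tests}
\end{equation}

Add $\bar\psi_{k,b}$ to the reward of state $k$ at the last position of frame $b$, and let $Y$ and $\Psi$ refer to these new rewards. For every $c$, we have $\Psi(c)\ge\Psi_0(c)-\bO(\Delta)$. Averaging over the constant paths with weights $\lambda_k$ also shows that $\Psi(c)$ is at least the left side of \eqref{eq:tests}.

Take $c$ and $s$ from Lemma~\ref{lem:path}(a). If $c<(t-\eta)L$, then $t-\eta$ is a grid point, and minimality of $t$ gives $Y(s)\ge\Delta\sqrt L-\bO(\Delta)$. If $c\ge(t-\eta)L$, then
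\[
Y(s)\ge\Big(t-\eta+\frac{\Gamma'}{(t+\eta)^2}-o(1)\Big)\Delta .
\]
Since $z+\Gamma'/z^2\ge\kappa'$ for $z>0$, both cases give $Y(s)\ge(\kappa'-2\eta-o(1))\Delta$.

Form $Q$ by multiplying $q_s$ by $e^{\psi_k(H_k)}$ on each frame where $s$ is constantly $k$. By Lemma~\ref{lem:test}, $Q$ has total mass at most one. At most $S$ frames contain a switch, so the mean information density is $nC-Y(s)+\bO(S)$. The frame terms are bounded and independent, so the variance is $\bO(n)$. This proves \eqref{eq:goal}.

Each assigned pair is determined by $s$ and by a choice among finitely many cases and grid points. Lemma~\ref{lem:conv} thus applies with $N_0=\bO(|\cS|)$. Taking $\Gamma'$ close to $\Gamma$ and $\eta$ small proves the upper bound.

\emph{Achievability: parameters.}
Fix $t>0$ and $\eta\in(0,1)$, and put $c=tL$ and $\ell_0=\lceil c^2\rceil$. Choose $D_0$ with $\|u\|\le D_0\|u\|_*$ on $\cV$. We use two facts about the walk formed by the partial sums of $\xi$.

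First, there is $p_0>0$, depending on $\eta$, with the following property for large $c$. For every $z$ with $\|z\|\le(4D_0+2)c$, a walk of $\ell_0$ independent $P$-distributed letters stays within $\eta c$ of the uniform motion from $0$ to $z$ with probability at least $p_0$. This follows from Donsker's theorem, the full support of Wiener measure, and compactness of the set of $z/c$.

Second, if $\ell$ given letters are arranged in uniformly random order, their walk deviates from its chord by more than $\eta c$ with probability at most $A_1e^{-A_2\eta^2c^2/\ell}$. Here $A_1,A_2>0$ depend only on $\xi$. Indeed, the deviation at time $i$, divided by $\ell-i$, is a martingale \cite{serfling} with increments $\bO(1/\ell)$ for $i\le\ell/2$. Apply the maximal form of Azuma's inequality to each coordinate, and reverse time for the second half.

Choose an integer $T\ge(\ln(2/p_0)+6)/\eta$. Then choose an integer $\sigma$ so large that $m=T\sigma^2$ satisfies $mA_1e^{-A_2\eta^2\sigma^2}\le1/2$. Put $\ell=\lfloor c^2/\sigma^2\rfloor$ and apply Lemma~\ref{lem:shape}. Note that $\gamma(m,\sigma)\le\Gamma T$.

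Divide the block into $N$ frames, each consisting of a \emph{link} of length $\ell_0$ followed by a \emph{body} $x_{[b]}$ of length $m\ell$. Then $N\to\infty$ and
\begin{equation}
N\le(1+o(1))\frac{\Delta}{Tt^2},
\label{eq:N}
\end{equation}
and $\bO(L^2)=\bO(\sqrt n)$ positions are left over. Under $\mu$, the bodies have law $\nu_\ell$, all other letters have law $P$, and these parts are independent. Form $Q_s$ by multiplying $q_s$ by one factor per frame. The factor is $1+f_k$, evaluated on the body, if $s$ equals one active state $k$ throughout the frame, and is $e^\Phi$ otherwise. Then $Q_s\ge\mu W_s$.

\emph{Achievability: the word set.}
The shaping loss $\varphi_k(x_{[b]})$ depends on the state, and we equalize it with a small drift. By \eqref{eq:onto}, there is $w_b\in\cV$ of bounded norm with
\begin{equation}
\ip{v_k}{w_b}=\varphi_k(x_{[b]})-\varphi(x_{[b]}),\qquad k\in\cK .
\label{eq:drift}
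\end{equation}
Let $U(i)$ be $\sum_{j\le i}\xi(x_j)$ minus the sum of $w_b$ over the frames begun by time $i$.

Suppose the bodies lie in the support of $\nu_\ell$. Since $\sigma\sqrt\ell\le c$, there is $u_b\in\cV$ such that adding $u_b$ to the walk of body $b$ gives $\|\cdot\|_*\le(1+\eta)c$ at every sub-block boundary. Choose $u_b$ as a function of $G(x_{[b]})$. Define a polygonal path $\bar U$ with $\bar U(0)=0$ as follows. On link $b$ it moves uniformly, parallel to $\cV$, until its $\cV$-component equals $u_b$. On each sub-block of the body it moves uniformly by the sum of $\xi$ over that sub-block. By convexity,
\begin{equation}
\|\bar U(i)\|_*\le(1+\eta)c\quad\text{for all }i .
\label{eq:poly}
\end{equation}
Its displacement over a link has norm at most $4D_0c$, and its single steps are $\bO(1/c)$.

Let $\cD$ be the set of words with the following properties.

\smallskip
\noindent(i) All bodies lie in the support of $\nu_\ell$, and $\sum_b\varphi(x_{[b]})\le N((1+\eta)\Gamma T+6)$.

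\noindent(ii) In every sub-block of every body, the walk stays within $\eta c$ of its chord.

\noindent(iii) On the link $(i_0,i_1]$ of each frame $b$, the walk stays within $\eta c$ of the uniform motion from $0$ to $z_b=\bar U(i_1)-U(i_0)+w_b$.
\smallskip

Under these conditions, $\|U-\bar U\|\le\eta c$ at the end of each link, and the difference is unchanged at the end of the following body. By induction over frames, for large $c$,
\begin{equation}
\|z_b\|\le(4D_0+2)c,\qquad \|U(i)-\bar U(i)\|\le3\eta c
\label{eq:tube}
\end{equation}
throughout the frames.

Condition (i) has probability at least $1/2$ for large $N$, by Lemma~\ref{lem:shape} and Chebyshev's inequality. It depends only on the sub-block types, because $f_k$ is invariant under permutations within sub-blocks. Given the types, the arrangements are uniform and independent, so (ii) has probability at least $2^{-N}$. Given such bodies and successful earlier links, each link satisfies (iii) with probability at least $p_0$. Hence
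\begin{equation}
\mu(\cD)\ge\tfrac12(p_0/2)^N .
\label{eq:mass}
\end{equation}

\emph{Achievability: an arbitrary path.}
Fix $x\in\cD$ and $s\in\cS$, and let $s(b)$ be the state at the first position of frame $b$. Write $\partial$ for the one-step increment. By \eqref{eq:dk}, the sum of $d_{s_i}(x_i)-C$ over all frames is
\begin{multline}
\sum_i\big[I_{s_i}-C+\ip{v_{s_i}}{\partial\bar U(i)}\big]\\
+\sum_i\ip{v_{s_i}}{\partial(U-\bar U)(i)}+\sum_b\ip{v_{s(b)}}{w_b}.
\label{eq:three}
\end{multline}
The second sum telescopes on each constant run of $s$. By \eqref{eq:tube}, it is at least $-A_3\eta cS$, where $A_3=12\max_k\|v_k\|$.

In the first sum, each inactive position contributes at least a fixed positive amount for large $c$. For the active positions, put $\hat v_k=v_k$ if $k\in\cK$ and $\hat v_k=0$ otherwise. Then $|\ip{\hat v_j-\hat v_k}u|\le\|u\|_*$ for all $j,k$. Summation by parts leaves one term per switch and one endpoint term, so \eqref{eq:poly} gives
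\[
\sum_i\ip{\hat v_{s_i}}{\partial\bar U(i)}\ge-(S+1)(1+\eta)c .
\]

Combine the third sum in \eqref{eq:three} with the frame factors of $Q_s$. By \eqref{eq:drift}, a frame with a constant active state contributes exactly $-\varphi(x_{[b]})$, whichever state it is. Any other frame loses $\bO(1)$. For a frame with a constant inactive state, that loss is covered by its positive contribution to the first sum. At most $S$ frames remain. Since $\varphi\ge0$, condition (i) shows that the information density of $(x,s,Q_s)$ has mean at least
\begin{multline*}
nC-(1+\eta+A_3\eta)cS-N\big((1+\eta)\Gamma T+6\big)\\
-o(\Delta)-\bO(\sqrt n),
\end{multline*}
where the last term accounts for the leftover positions. The variance is $\bO(n)$.

Take $\theta$ smaller than this bound by a sufficiently large multiple of $\sqrt n$. Lemma~\ref{lem:ach}(a), \eqref{eq:N}, \eqref{eq:mass}, and the choice of $T$ give
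\begin{multline*}
\ln\Mx\ge nC-\Big[(1+\eta+A_3\eta)t+\frac{(1+\eta)\Gamma+\eta}{t^2}\Big]\Delta\\
-o(\Delta)-\bO(\sqrt n).
\end{multline*}
Since $\inf_{t>0}(t+\Gamma/t^2)=\kappa$, choosing first $t$ and then $\eta$ makes the bracket smaller than $\kappa+\delta/2$. This proves the lower bound.
\end{proof}

\begin{corollary}[Critical Budget and Linear Switching]
\label{cor:threshold}
Let the family be regular with $\Gamma>0$.

(a) For $1\le S=o(n)$, we have $nC-\ln\Mx=\bO(\sqrt n)$ if and only if $S=\bO(n^{1/4})$.

(b) For $S=\lfloor\rho n\rfloor$ and $\rho\to0$, the capacities under maximal and average error satisfy
\begin{align*}
C_{\rm max}(\rho)&=C-(\kappa+o(1))\rho^{2/3},\\
C_{\rm avg}(\rho)&\ge C-\bO(\rho\ln(1/\rho)).
\end{align*}
\end{corollary}

Part (a) follows from \eqref{eq:main} with $\delta=\kappa/2$. Part (b) follows from Theorems~\ref{thm:log} and~\ref{thm:main}, since $\varepsilon$ affects only the coefficient of $\sqrt n$. For $n^{1/4}\ll S\ll n$, the penalty exceeds $\ln|\cS|$ by a factor of at least order $(n/S)^{1/3}/\ln(n/S)$.

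The next result shows that the shaping step cannot be replaced by ordinary expurgation.

\begin{theorem}[Expurgated Random-Subset Codes]
\label{thm:subset}
Let the family be regular with $P$ uniform, and let $S\to\infty$ with $S=o(n)$. There is $\kappa_0>0$ such that the following holds whenever $\ln M\ge nC-\kappa_0\sqrt{nS}$. With probability tending to one, a uniformly random $M$-subset of $\A^n$ has no subcode of at least $M/2$ words with maximal error at most $\varepsilon$, under any decoder.
\end{theorem}

\begin{proof}
Cut the block into $S+1$ nearly equal segments. On each, choose the active state that maximizes the gain $-\sum_i\ip{v_k}{\xi(x_i)}$. For a uniform word, these gains are independent and nonnegative, with variance $\bO(n/S)$. By the central limit theorem, each has mean at least $4\kappa_0\sqrt{n/S}$ for some fixed $\kappa_0>0$. Chebyshev's inequality shows that all but a vanishing fraction of words have total gain at least $2\kappa_0\sqrt{nS}$.

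By Markov's inequality, with probability tending to one this holds for three quarters of the codewords, and hence for $M/4$ words of any subcode as above. If that subcode had maximal error at most $\varepsilon$, Lemma~\ref{lem:conv} with $Q=q_s$ would give
\[
\ln(M/4)\le nC-2\kappa_0\sqrt{nS}+\bO(\sqrt n)+\ln|\cS| .
\]
The last two terms are $o(\sqrt{nS})$, which is a contradiction.
\end{proof}

\section{Evaluation for Specific Channels}
\label{sec:examples}

With two active states, $\Omega$ is an interval of length $2/\|v_1-v_2\|$, and $\|v_1-v_2\|^2=\operatorname{Var}_P(d_1-d_2)$. Thus $\Gamma_{\rm D}=\pi^2\|v_1-v_2\|^2/8$, and Lemma~\ref{lem:Gamma} gives
\begin{equation}
\kappa\le3\Big(\frac{\pi^2}{32}\operatorname{Var}_P(d_1-d_2)\Big)^{1/3},
\label{eq:two}
\end{equation}
with equality under the condition of Lemma~\ref{lem:Gamma}(c).

\begin{corollary}[Binary-Input Pairs]
\label{cor:binary}
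If two binary-input channels satisfy $C<\min\{C(W_1),C(W_2)\}$, then they form a regular family and $\kappa>0$.
\end{corollary}

\begin{proof}
Both capacities are positive, so $C>0$ and $P$ has full support. If only one state were active, or if an active $v_k$ vanished, then $P$ would achieve that channel's capacity, contrary to the hypothesis. The scalars $v_1$ and $v_2$ have opposite signs, since otherwise $P$ could be improved. This gives (R1). A binary-input channel of positive capacity has independent rows, which gives (R2) and, by Lemma~\ref{lem:Gamma}(b), $\kappa>0$.
\end{proof}

For the Z-channel with crossover probability $1/2$ and its mirror image, $P$ is uniform and $d_1-d_2=\pm\frac12\ln\frac43$. Here $C=\frac34\ln\frac43$, while each constituent capacity is $\ln\frac54$. Corollary~\ref{cor:binary} and \eqref{eq:two} give $0<\kappa<0.557$.

For an explicit constant, let each input consist of a band in $\mathbb Z_K$ and a payload bit. The receiver always sees the band, and state $k$ erases the payload sent in band $k$. Under uniform input, $d_k(x)$ equals $\ln K$ if $x$ uses band $k$, and $\ln(2K)$ otherwise. The average of the $d_k$ is constant, so uniform input is optimal,
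\[
C=\ln K+(1-1/K)\ln2,
\]
and (R1) holds with $\lambda_k=1/K$. Every letter is received unerased in some state, which gives (R2). Each $d_j$ depends only on the band, so $\Gamma=\Gamma_{\rm D}$. For $K=2$ and $n^{1/4}\ll S\ll n$, we obtain
\[
nC-\ln\Mx\sim\frac32\Big(\frac{\pi\ln2}{2}\Big)^{2/3}n^{1/3}S^{2/3},
\]
with coefficient approximately $1.59$. For $K=3$, $\Gamma$ is the principal Dirichlet eigenvalue of $-\frac12\nabla^2$ on a regular hexagon of inradius $\sqrt{3/2}/\ln2$.

\section{Conclusion}

For finite channel families with a full-support optimal input, the logarithm of the number of state paths controls the switching penalty under average error. It also does so under maximal error when that input achieves the capacity of every active channel. For regular families with $\Gamma>0$ and $n^{1/4}\ll S\ll n$, the maximal-error penalty is instead $(\kappa+o(1))n^{1/3}S^{2/3}$, whether or not the receiver knows the path. Confined codewords and a reweighted soft GRAND order attain this limit.

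We have not identified the $\sqrt n$ term or treated continuous observations. The constant is reduced to an eigenvalue only under the condition of Lemma~\ref{lem:Gamma}(c), and families that are not regular receive only the bounds of Theorem~\ref{thm:log}. We make no claim that the query order can be generated efficiently.

\end{document}
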